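# A MEAN ERGODIC THEOREM FOR MAPPINGS SATISFYING CONDITION (C) AND AN INERTIAL EXTRAGRADIENT VISCOSITY ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Baillon's nonlinear mean ergodic theorem to mappings satisfying Suzuki's Condition (C). Every bounded orbit of such a self-mapping of a closed convex subset of a uniformly convex Banach space is weakly almost convergent to a fixed point. The same holds under Condition $(C_\lambda)$, for any $\lambda>0$, provided that a fixed point exists. The mapping need not be continuous. As an application, we prove strong convergence of an inertial extragradient viscosity algorithm of Abbas and Iqbal, in which the mapping is applied without averaging. This result concerns monotone Lipschitz operators in Hilbert spaces, and assumes their parameter conditions and the existence of a common solution. An example shows that both results fail under Condition (E).

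**Keywords.** Condition (C); Mean ergodic theorem; Invariant mean; Variational inequality; Viscosity method.

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $A:H\to H$ a monotone Lipschitz operator. The variational inequality problem asks for $x^*\in C$ such that
$$\langle Ax^*,y-x^*\rangle\ge0,\qquad\forall\,y\in C.$$
Its solution set is written $VI(C,A)$. Two standard methods for it are the extragradient method of Korpelevich [13] and the subgradient extragradient method of Censor, Gibali and Reich [6]. One often wants a solution that also belongs to the fixed point set $F(T)$ of a mapping $T$.

Following Suzuki [17], a self-mapping $T$ of a subset $K$ of a Banach space satisfies *Condition (C)* if, for $x,y\in K$,
$$\tfrac12\|x-Tx\|\le\|x-y\|\quad\Longrightarrow\quad\|Tx-Ty\|\le\|x-y\|.$$
Replacing $\frac12$ by $\lambda$ gives *Condition $(C_\lambda)$* of García-Falset, Llorens-Fuster and Suzuki [8]. They take $\lambda<1$, while we allow every $\lambda>0$. The condition becomes weaker as $\lambda$ grows.

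To find a point of $F(T)\cap VI(C,A)$ under Condition (C), Abbas and Iqbal [1] proposed the iteration
$$x_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)Tz_n,\tag{1.1}$$
where $f$ is a contraction and $z_n$ is the result of an inertial subgradient extragradient step. Here $T$ is not replaced by an average $(1-\beta)I+\beta T$, so the usual descent estimate does not control $\|z_n-Tz_n\|$. The argument given in [1] to overcome this has a gap (Remark 3.2). When $\alpha_n$ is small and the extragradient step is nearly idle, (1.1) follows an orbit of $T$ for a long time, and the effect of the viscosity term depends on the average of that orbit. This suggests the following question.

*Do the Cesàro means of a bounded orbit of a mapping satisfying Condition (C) converge weakly to a fixed point?*

For nonexpansive mappings in Hilbert spaces, this is Baillon's theorem [2]. Bruck [4] and Reich [16] extended it to uniformly convex spaces with a Fréchet differentiable norm, and Hirano [9] to uniformly convex spaces with Opial's condition. There are versions for asymptotically nonexpansive mappings [19], for mappings that are asymptotically nonexpansive in the intermediate sense [10], and for generalized hybrid mappings in Hilbert spaces [12]. For Condition (C), the closest result we know is that of Khan and Suzuki [11]. They proved weak convergence of the *averaged* iteration in uniformly convex spaces whose duals have the Kadec–Klee property. We know of no ergodic theorem for Condition (C), even in Hilbert spaces.

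Two standard tools are unavailable. The Banach space proofs rest on Bruck's inequalities [4, 5], by which a nonexpansive mapping is almost affine between points whose distances it almost preserves. These fail under Condition (C) (Example 4.1). Convergence proofs for Condition (C), on the other hand, usually rest on Suzuki's inequality
$$\|x-Ty\|\le3\|x-Tx\|+\|x-y\|,\tag{1.2}$$
which, with an arbitrary constant in place of $3$, is called Condition (E) [8]. This inequality does not imply an ergodic theorem (Example 4.2).

We answer the question affirmatively in every uniformly convex space, with no smoothness, Opial or Kadec–Klee assumption. The answer extends to every $(C_\lambda)$ when a fixed point exists. Our starting point is that all iterates of $T$ are nonexpansive on pairs of points lying at very different distances from a fixed point. This lets us combine orbits after rescaling them. An extremal argument then shows that the barycenter of every invariant mean on a bounded domain is a fixed point, and this also yields the convergence of (1.1). The use of invariant means in nonlinear ergodic theory goes back to Takahashi [18], and almost-orbits are due to Bruck [4]. Varying the invariant mean itself is also used, for a different problem, in [21].

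Section 2 collects the tools we need. Section 3 proves the barycenter theorem, the ergodic theorem and the convergence of the algorithm. Section 4 contains two examples.

## 2. Preliminaries

Throughout, $X$ is a real uniformly convex Banach space, $K\subset X$ is nonempty, closed and convex, and $\mathbb N=\{0,1,2,\dots\}$. Weak convergence is denoted by $\rightharpoonup$. A sequence $\{x_n\}$ is *weakly almost convergent* to $z$ if
$$\frac1N\sum_{i=0}^{N-1}x_{n+i}\rightharpoonup z\quad\text{as }N\to\infty,\ \text{uniformly in }n.$$

If $T:K\to K$ satisfies $(C_\lambda)$ and $p\in F(T)$, then $\|Tx-p\|\le\|x-p\|$ for all $x\in K$. Hence $F(T)$ is closed and convex [7], and $T$ preserves the intersection of $K$ with any closed ball centered at $p$. We use this to reduce to bounded $K$.

A *mean* on a set $\Omega$ is a positive linear functional $m$ on $\ell^\infty(\Omega)$ with $m[1]=1$. A subscript, as in $m_x[h(x)]$, indicates the variable. We use the following standard facts and conventions.

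1. For bounded $u:\Omega\to X$, there is a unique $m[u]\in X$ with $\xi(m[u])=m[\xi(u)]$ for all $\xi\in X^*$. It lies in the closed convex hull of $u(\Omega)$.
2. Jensen's inequality $h(m[u])\le m[h(u)]$ holds if $h$ is convex, continuous and bounded on that hull.
3. An iterated mean $m_xm'_y$ is a mean on the product set. We never interchange the order.
4. A property holds *a.e.* if the indicator of its exceptional set has mean zero. If $m[|h|]=0$, then for each $\varepsilon>0$ we have $|h|\le\varepsilon$ a.e.

A *Banach limit* is a shift-invariant mean on $\mathbb N$.

**Lemma 2.1.** [20] *For each $r>0$, there is a continuous, strictly increasing, convex function $g_r:[0,\infty)\to[0,\infty)$ with $g_r(0)=0$ such that*
$$\|ta+(1-t)b\|^2\le t\|a\|^2+(1-t)\|b\|^2-t(1-t)g_r(\|a-b\|)$$
*whenever $\|a\|,\|b\|\le r$ and $t\in[0,1]$.*

**Lemma 2.2.** [17] *If $T:K\to K$ satisfies Condition (C), then (1.2) holds for all $x,y\in K$. If $K$ is also bounded, then $F(T)\ne\emptyset$.*

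**Lemma 2.3.** [14] *If all Banach limits give the value $a$ to a bounded real sequence $\{a_n\}$, then $\frac1N\sum_{i<N}a_{n+i}\to a$ uniformly in $n$.*

**Lemma 2.4.** [15] *If $A:H\to H$ is monotone and continuous, then $VI(C,A)$ is the set of $b\in C$ such that $\langle Ay,y-b\rangle\ge0$ for all $y\in C$. In particular, it is closed and convex.*

## 3. Main results

In this section, $T$ satisfies Condition $(C_\lambda)$ for some $\lambda>0$, and
$$\kappa=\frac1{3+2\lambda},\qquad\varrho=\frac\kappa2 .$$
Statements that assume $0\in F(T)$ apply at any fixed point after a translation.

### 3.1. Barycenters of invariant means

**Lemma 3.1.** *Let $0\in F(T)$. If $x,y\in K$ and $\|y\|\le\kappa\|x\|$, then $\|T^kx-T^ky\|\le\|x-y\|$ for all $k\in\mathbb N$.*

*Proof.* If $a,b\in K$ and $(1+2\lambda)\|b\|\le\|a\|$, then
$$\lambda\|b-Tb\|\le2\lambda\|b\|\le\|a\|-\|b\|\le\|a-b\|,$$
and so $\|Ta-Tb\|\le\|a-b\|$.

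Suppose that $\|T^kx\|\ge(1+2\lambda)\|y\|$. Norms do not increase along orbits, so the preceding observation applies to $(T^jx,T^jy)$ for every $j<k$, and the assertion follows. In the opposite case,
$$\|T^kx-T^ky\|\le(2+2\lambda)\|y\|\le\|x\|-\|y\|\le\|x-y\|.\qquad\square$$

The next lemma is a restricted form of Bruck's two-point inequality [4].

**Lemma 3.2.** *Let $0\in F(T)$ and $\varepsilon>0$, and put $M_\varepsilon=4/g_1(\varepsilon)$. If $0<t\le\varrho$, $x,y\in K$ and $\|y\|\le\varrho t\|x\|$, then, for all $k\in\mathbb N$,*
$$\|T^k(tx+(1-t)y)-tT^kx-(1-t)T^ky\|\le\varepsilon\|x-y\|+M_\varepsilon\big(\|x-y\|-\|T^kx-T^ky\|\big).$$

*Proof.* We may assume $x\neq0$, so that $d=\|x-y\|>0$. Put $w=tx+(1-t)y$. Since $\frac t2\|x\|\le\|w\|\le2t\|x\|$, we have $\|w\|\le\kappa\|x\|$ and $\|y\|\le\kappa\|w\|$. By Lemma 3.1, the vectors
$$a=\frac{T^kw-T^ky}{td},\qquad b=\frac{T^kx-T^kw}{(1-t)d}$$
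lie in the unit ball. Moreover, $ta+(1-t)b=(T^kx-T^ky)/d$, and the left side of the asserted inequality equals $t(1-t)d\|a-b\|$.

Put $\Delta=d-\|T^kx-T^ky\|\ge0$. Lemma 2.1 gives
$$t(1-t)g_1(\|a-b\|)\le1-(1-\Delta/d)^2\le2\Delta/d.$$
If $\|a-b\|\le\varepsilon$, the quantity to be estimated is at most $\varepsilon d$. Otherwise, it is at most $2t(1-t)d\le M_\varepsilon\Delta$. $\square$

For bounded $K$, call a mean $m$ on $K$ *invariant* if
$$m_x[h(Tx)]=m_x[h(x)]\quad\text{for every Lipschitz }h:K\to\mathbb R.$$
The left side makes sense for any $T$, since $m$ is defined on all bounded functions. The invariant means form a convex weak\* compact set $\mathcal M$. The *barycenter* of $m$ is $b(m)=m_x[x]\in K$.

**Lemma 3.3.** *Let $K$ be bounded, let $F(T)\ne\emptyset$, and let $m$ be an extreme point of $\mathcal M$.*

(a) *For $p\in F(T)$ and $R_p=m_x[\|x-p\|]$, we have $m_x\big[\,\big|\|x-p\|-R_p\big|\,\big]=0$.*

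(b) *The function $\Phi(y)=m_x[\|x-y\|^2]$ attains its minimum over $K$ at a point of $F(T)$.*

*Proof.* (a) Put $\psi(x)=\|x-p\|/D$, where $D>\operatorname{diam}K$. We may assume $m[\psi]>0$. Since $\psi\circ T\le\psi$ and the two functions have the same mean, $m[|\psi\circ T-\psi|]=0$. Hence, for Lipschitz $h$,
$$m[\psi\cdot(h\circ T)]=m[(\psi h)\circ T]=m[\psi h].$$
Thus $h\mapsto m[\psi h]/m[\psi]$ and $h\mapsto m[(1-\psi)h]/m[1-\psi]$ are invariant means, and $m$ is a proper convex combination of them. By extremality, the first equals $m$. Taking $h=\psi$ gives $m[(\psi-m[\psi])^2]=0$, which implies (a).

(b) The function $\Phi$ is continuous and, by Lemma 2.1, strictly convex. It therefore has a unique minimizer on each nonempty closed convex subset of $K$. Let $c$ be its minimizer on $F(T)$. If $R_c=0$, then $\Phi(c)=0$ and we are done.

Otherwise, put $B=\{y\in K:\|y-c\|\le\kappa R_c/2\}$, so that $T(B)\subset B$. By (a), $\|x-c\|\ge R_c/2$ a.e. Invariance and Lemma 3.1 give
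$$\Phi(Ty)=m_x[\|Tx-Ty\|^2]\le\Phi(y),\qquad y\in B.$$
The unique minimizer of $\Phi$ on $B$ is therefore a fixed point, and hence equals $c$. So $c$ is a local minimizer of the convex function $\Phi$ on $K$, and thus a global one. $\square$

**Theorem 3.1.** *Let $K$ be a bounded closed convex subset of a uniformly convex Banach space. Let $T:K\to K$ satisfy Condition $(C_\lambda)$ for some $\lambda>0$, with $F(T)\ne\emptyset$. Then the barycenter of every invariant mean is a fixed point of $T$.*

*Proof.* Suppose that $b(m_0)\notin F(T)$ for some $m_0\in\mathcal M$. Choose a norm-one $\xi\in X^*$ strictly separating $b(m_0)$ from the weakly compact convex set $F(T)$. After a translation,
$$0\in F(T),\qquad\xi\le0\ \text{on }F(T),\qquad m_0[\xi]>0.$$
Let $\beta\in(0,1]$ be the least constant such that
$$m[\xi]\le\beta\,m_x[\|x\|]\quad\text{for all }m\in\mathcal M.\tag{3.1}$$
Fix $\eta\in(0,1)$. The weak\* continuous linear functional $m\mapsto m[\xi]-(1-\eta)\beta\,m_x[\|x\|]$ is positive somewhere on $\mathcal M$. By the Krein–Milman theorem, it is positive at an extreme point $m$. With $R=m_x[\|x\|]$, we have $R>0$ and
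$$m[\xi]>(1-\eta)\beta R.\tag{3.2}$$
Let $\mathbb E=m_xm_y$. By Lemma 3.3(a), $m_x[\|x\|^2]=R^2$, and both $\|x\|$ and $\|y\|$ lie in $[\frac23R,\frac43R]$ a.e. Put
$$\tau=\varrho^2/2,\qquad w(x,y)=\varrho x+(1-\varrho)\tau y.$$
Since $0\in K$, the function $w$ maps $K\times K$ into $K$.

**Claim 1.** The mean $m'[h]=\mathbb E[h(w(x,y))]$ is invariant.

If $G$ is Lipschitz on $K\times K$, then $x\mapsto m_y[G(x,y)]$ is Lipschitz. Using invariance first in $y$ and then in $x$, we get
$$\mathbb E[G(Tx,Ty)]=\mathbb E[G(x,y)].\tag{3.3}$$
Lemma 3.2, applied to the pair $(y,0)$ with $t=\tau$, gives
$$\|T(\tau y)-\tau Ty\|\le\varepsilon\|y\|+M_\varepsilon(\|y\|-\|Ty\|).$$
The last term has mean zero and $\varepsilon$ is arbitrary, so
$$\mathbb E\|T(\tau y)-\tau Ty\|=0.\tag{3.4}$$
By (3.3) and (3.4),
$$\mathbb E\|Tx-T(\tau y)\|=\mathbb E\|Tx-\tau Ty\|=\mathbb E\|x-\tau y\|.$$
Also, $\|\tau y\|\le\varrho^2\|x\|$ a.e. Apply Lemma 3.2 to $(x,\tau y)$ with $t=\varrho$, take means and let $\varepsilon\to0$. Together with (3.4), this gives
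$$\mathbb E\|T(w(x,y))-w(Tx,Ty)\|=0.$$
For Lipschitz $h$, it follows from (3.3) that $m'[h\circ T]=\mathbb E[h(w(Tx,Ty))]=m'[h]$.

**Claim 2.** $\mathbb E\|x-y\|\le\omega(\eta)R$, where $\omega$ depends only on $X$ and $\lambda$, and $\omega(\eta)\to0$ as $\eta\to0$.

The vector $w(x,y)$ is a fixed positive multiple of $(1-\theta)x+\theta y$, where $\theta\in(0,1)$ depends only on $\lambda$. Applying (3.1) to $m'$ and using (3.2), we find
$$(1-\eta)\beta R<m[\xi]\le\beta\,\mathbb E\|(1-\theta)x+\theta y\|.$$
Lemma 2.1 for $x/R$ and $y/R$, together with Jensen's inequality, yields
$$(1-\eta)^2\le R^{-2}\,\mathbb E\|(1-\theta)x+\theta y\|^2\le1-\theta(1-\theta)g_2\big(R^{-1}\mathbb E\|x-y\|\big).$$
So we may take $\omega(\eta)=g_2^{-1}\big(2\eta/(\theta(1-\theta))\big)$.

**Claim 3.** $(1-\eta)\beta\le\sqrt{3\omega(\eta)}$.

Put $b=b(m)$. Claim 2 and Jensen's inequality in $y$ give $m_x[\|x-b\|]\le\omega(\eta)R$. Since $\|x-b\|\le3R$ a.e., we obtain $\Phi(b)\le3\omega(\eta)R^2$. Let $c\in F(T)$ be the minimizer from Lemma 3.3(b). Then
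$$\|b-c\|^2\le\Phi(c)\le\Phi(b)\le3\omega(\eta)R^2.$$
As $\xi(c)\le0$, we get $m[\xi]=\xi(b)\le\sqrt{3\omega(\eta)}\,R$. The claim follows from (3.2).

Letting $\eta\to0$ in Claim 3 contradicts $\beta>0$. $\square$

**Corollary 3.1.** *Let $K$ be closed and convex, and let $T:K\to K$ satisfy $(C_\lambda)$ with $F(T)\ne\emptyset$. For each $N\ge1$, let $z^N_1,\dots,z^N_N$ belong to a fixed bounded subset of $K$, and suppose that*
$$\frac1N\sum_{i=1}^{N-1}\|z^N_{i+1}-Tz^N_i\|\to0.$$
*Then every weak cluster point of $\big\{\frac1N\sum_{i=1}^Nz^N_i\big\}$ belongs to $F(T)$.*

*Proof.* We may assume that $K$ is bounded. Pass to a subsequence along which the averages converge weakly to the given point $b$. Let $m$ be a weak\* cluster point of the corresponding means $h\mapsto\frac1N\sum_ih(z_i^N)$. For Lipschitz $h$,
$$\Big|\frac1N\sum_{i=1}^N\big(h(Tz_i^N)-h(z_i^N)\big)\Big|\le\frac{\operatorname{Lip}h}N\sum_{i=1}^{N-1}\|z^N_{i+1}-Tz^N_i\|+\frac{2\sup|h|}N\to0.$$
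Thus $m$ is invariant and $b=b(m)$. $\square$

Taking $z_i^N$ independent of $i$ shows, in particular, that $I-T$ is demiclosed at zero.

### 3.2. The mean ergodic theorem

It remains to show that the barycenter of an orbit does not depend on the Banach limit. For this we use a version of Bruck's almost-orbits in which errors are measured by a mean.

Let $K$ be bounded, let $0\in F(T)$, and let $\mathbb E$ be a mean on a set $\Omega$. A sequence $u=\{u_n\}$ of maps $\Omega\to K$ is an *almost-orbit* if
$$e_n(u):=\sup_{k\in\mathbb N}\mathbb E\|T^ku_n-u_{n+k}\|\to0.$$
Let $\mathcal O$ be the set of sequences $u$ of maps $\Omega\to X$ such that $\theta u$ is an almost-orbit for some $\theta>0$. This set is closed under multiplication by positive scalars.

**Lemma 3.4.** (a) *If $u\in\mathcal O$, then $\lim_n\mathbb E\|u_n\|$ exists.*

(b) *If $u,v\in\mathcal O$ and $\|v_n\|\le\frac\varrho2\|u_n\|$ on $\Omega$ for all $n$, then $u+v\in\mathcal O$.*

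*Proof.* First let $u,v$ be almost-orbits such that $\|v_n\|\le\varrho t\|u_n\|$ on $\Omega$ for all $n$, where $0<t\le\varrho$. Put $d_n=\mathbb E\|u_n-v_n\|$ and $e_n=e_n(u)+e_n(v)$. By Lemma 3.1,
$$d_{n+k}-e_n\le\mathbb E\|T^ku_n-T^kv_n\|\le d_n,\qquad k\in\mathbb N.$$
Hence $\limsup d_n\le\liminf d_n$, and $\{d_n\}$ converges. By Lemma 3.2,
$$e_n(tu+(1-t)v)\le e_n+\varepsilon d_n+M_\varepsilon\big(d_n-\inf_kd_{n+k}+e_n\big).$$
Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $tu+(1-t)v$ is an almost-orbit.

The case $v=0$ proves (a). It also shows that, for $u\in\mathcal O$, the sequence $\theta u$ is an almost-orbit for all sufficiently small $\theta>0$.

For (b), choose $\theta$ so small that $u'=\theta u/\varrho$ and $v'=\theta v/(1-\varrho)$ are almost-orbits. Then $\|v_n'\|\le\varrho^2\|u'_n\|$. The first part, with $t=\varrho$, shows that $\varrho u'+(1-\varrho)v'=\theta(u+v)$ is an almost-orbit. $\square$

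**Lemma 3.5.** *Let $\{x_n\}$ be bounded in $X$, and let $\nu$ be a mean on $\mathbb N$ with $\nu_n[x_n]=0$. Then*
$$\inf_{L\ge1}\ \frac1L\,\nu_{n_1}\cdots\nu_{n_L}\|x_{n_1}+\dots+x_{n_L}\|=0.$$

*Proof.* Let $r>\sup_n\|x_n\|$ and $U=(x_{n_1}+\dots+x_{n_L})/L$. Denote the iterated means of $\|U\|$ and $\|U\|^2$ by $a_L$ and $b_L$. Put $U'=(x_{n_{L+1}}+\dots+x_{n_{2L}})/L$.

The inner $L$ means send $U'$ to zero. So, by Jensen's inequality, the $2L$-fold mean of $\|U-U'\|$ is at least $a_L$. Applying Lemma 2.1 to $(U+U')/2$, we obtain
$$b_{2L}\le b_L-\tfrac14g_r(a_L).$$
Therefore $\sum_jg_r(a_{2^j})<\infty$, and $a_{2^j}\to0$. $\square$

**Theorem 3.2.** *Let $K$ be a closed convex subset of a uniformly convex Banach space, let $T:K\to K$, and let $x\in K$. Assume one of the following:*

(1) *$T$ satisfies Condition (C) and $\{T^nx\}$ is bounded;*

(2) *$T$ satisfies Condition $(C_\lambda)$ for some $\lambda>0$ and $F(T)\ne\emptyset$.*

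*Then $\{T^nx\}$ is weakly almost convergent to a fixed point of $T$. In particular, its Cesàro means converge weakly to that point.*

*Proof.* Write $x_n=T^nx$.

**Claim 1.** Assumption (1) implies assumption (2).

Let $D$ be the diameter of the orbit, and put
$$K_0=\{y\in K:\limsup_n\|x_n-y\|\le5D\}.$$
This set is nonempty, bounded, closed and convex. Let $y\in K_0$. If $\|x_n-y\|\ge D/2$ for all $n$, Condition (C) gives $\|x_{n+1}-Ty\|\le\|x_n-y\|$ for all $n$. Otherwise, $\|x_n-y\|\le3D/2$ for all $n$, and (1.2) gives $\|x_n-Ty\|\le9D/2$. In both cases $Ty\in K_0$. By Lemma 2.2, $T$ has a fixed point.

From now on we assume (2) and take $K$ bounded. For a Banach limit $\mu$, the mean $h\mapsto\mu_n[h(x_n)]$ is invariant, so $\mu_n[x_n]\in F(T)$ by Theorem 3.1. By Lemma 2.3, applied to $\{\xi(x_n)\}$ for each $\xi\in X^*$, it suffices to show that this point is independent of $\mu$.

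Suppose that it is not. After a translation, there are Banach limits $\mu,\nu$ with
$$\nu_n[x_n]=0\in F(T),\qquad\mu_n[x_n]=p\in F(T),\qquad p\ne0.$$
By Lemma 3.5, we can choose $L$ such that
$$\nu_{n_1}\cdots\nu_{n_L}\|x_{n_1}+\dots+x_{n_L}\|<L\|p\|.\tag{3.5}$$
With $\Lambda=\sup_n\|x_n\|$, choose $s>0$ such that
$$sL\Lambda\le\tfrac12\|p\|,\qquad s\Lambda\le\tfrac\varrho4\|p\|.\tag{3.6}$$
For $0\le j\le L$, let $\mathbb E_j=\nu_{n_1}\cdots\nu_{n_j}$ on $\mathbb N^j$, where $\mathbb N^0$ is a single point. For $a\ge1$, put
$$G_j(a)=\mathbb E_j\Big\|ap+s\sum_{i=1}^jx_{n_i}\Big\|.$$

**Claim 2.** For $0\le j<L$ and $a\ge1$, the sequence $\{h(x_n)\}$ converges, where
$$h(y)=\mathbb E_j\Big\|ap+s\sum_{i=1}^jx_{n_i}+sy\Big\|.$$

We work on $\Omega=\mathbb N^j$ with the mean $\mathbb E_j$. The sequences
$$n\mapsto p,\qquad n\mapsto x_{n_i+n}\ \ (1\le i\le j),\qquad n\mapsto x_n$$
are exact orbits at every point of $\Omega$, so they belong to $\mathcal O$. Form
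$$u_n=ap+s\sum_{i=1}^jx_{n_i+n}+sx_n$$
by starting from $ap$ and adding one term at a time. By (3.6), each partial sum has norm at least $\|p\|/2$, and each added term has norm at most $\varrho\|p\|/4$. Repeated use of Lemma 3.4(b) gives $u\in\mathcal O$. By Lemma 3.4(a), $\mathbb E_j\|u_n\|$ converges. Finally, $\mathbb E_j\|u_n\|=h(x_n)$, because $\nu$ is shift-invariant in each of the variables $n_1,\dots,n_j$.

**Claim 3.** $G_{j+1}(a)\ge G_j(a+s)$ for $0\le j<L$ and $a\ge1$.

The function $h$ is convex and Lipschitz, and all Banach limits agree on convergent sequences. Taking $n$ as the outermost variable in $G_{j+1}$, we obtain
$$G_{j+1}(a)=\nu_n[h(x_n)]=\mu_n[h(x_n)]\ge h(p)=G_j(a+s).$$

Iterating Claim 3 gives $G_L(1)\ge G_0(1+Ls)=(1+Ls)\|p\|$. However, (3.5) and the triangle inequality give $G_L(1)<(1+Ls)\|p\|$. This contradiction proves the theorem. $\square$

**Corollary 3.2.** *Under the assumptions of Theorem 3.2, $\{T^nx\}$ converges weakly to a fixed point if and only if $T^{n+1}x-T^nx\rightharpoonup0$.*

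*Proof.* Necessity is clear. Conversely, the condition gives $x_n-\frac1N\sum_{i<N}x_{n+i}\rightharpoonup0$ as $n\to\infty$, for each fixed $N$. The conclusion follows because the convergence in Theorem 3.2 is uniform in $n$. $\square$

**Remark 3.1.** The existence of a fixed point cannot be omitted from assumption (2). For $\lambda>3/4$, a mapping satisfying $(C_\lambda)$ on a weakly compact convex set may have no fixed point; see [8, Example 6] and [3, Remark 4.3].

### 3.3. The inertial viscosity subgradient extragradient algorithm

Let $A:H\to H$ be monotone and Lipschitz, $S:H\to H$ nonexpansive, and $f:H\to H$ a contraction with constant $1-\delta$, where $\delta\in(0,1]$. The following is Algorithm 1 of [1].

---

**Algorithm 1**

**Initialization:** Choose $x_0,x_1\in H$, $\tau_1>0$, $\sigma\in(0,1)$, $\alpha_n\in(0,1)$ and $\gamma_n\ge0$.

**Step 1:** Put $w_n=x_n+\gamma_n(Sx_n-Sx_{n-1})$ and $y_n=P_C(w_n-\tau_nAw_n)$.

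**Step 2:** Put $z_n=P_{C_n}(w_n-\tau_nAy_n)$, where
$$C_n=\{x\in H:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}.$$

**Step 3:** Put $x_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)Tz_n$ and
$$\tau_{n+1}=\begin{cases}\min\Big\{\tau_n,\dfrac{\sigma\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},&Aw_n\ne Ay_n,\\[2mm]\tau_n,&\text{otherwise.}\end{cases}$$

---

Write $r_n=\|w_n-y_n\|^2+\|y_n-z_n\|^2$. We need the standard descent estimate.

**Lemma 3.6.** [1, Lemma 3.1] *For every $p\in VI(C,A)$,*
$$\|z_n-p\|^2\le\|w_n-p\|^2-\Big(1-\sigma\frac{\tau_n}{\tau_{n+1}}\Big)r_n.$$

**Theorem 3.3.** *Let $T:H\to H$ satisfy Condition $(C_\lambda)$ for some $\lambda>0$, and let $\Gamma=F(T)\cap VI(C,A)$ be nonempty. Suppose that*

(1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(2) $\alpha_n/\alpha_{n+1}\to1$;

(3) $\gamma_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

*Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the unique point $p$ with $p=P_\Gamma f(p)$.*

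*Proof.* The set $\Gamma$ is closed and convex, so $P_\Gamma f$ is a contraction and $p$ is well defined. Put $v=f(p)-p$ and $s_n=\|x_n-p\|^2$. Then
$$\langle v,y-p\rangle\le0,\qquad y\in\Gamma.\tag{3.7}$$
Since $A$ is Lipschitz, the nonincreasing sequence $\{\tau_n\}$ has a positive limit. With $c=(1-\sigma)/4$, Lemma 3.6 gives, for large $n$,
$$\|z_n-p\|^2\le\|w_n-p\|^2-2cr_n.\tag{3.8}$$
By (3), $\|w_n-x_n\|=o(\alpha_n)$. Moreover,
$$\|x_{n+1}-p-\alpha_nv\|=\|\alpha_n(f(z_n)-f(p))+(1-\alpha_n)(Tz_n-p)\|\le(1-\delta\alpha_n)\|z_n-p\|.\tag{3.9}$$

**Claim 1.** The iterates are bounded.

By (3.8) and (3.9), for large $n$,
$$\|x_{n+1}-p\|\le(1-\delta\alpha_n)\|x_n-p\|+\alpha_n(\|v\|+1)\le\max\Big\{\|x_n-p\|,\frac{\|v\|+1}\delta\Big\}.$$
Hence $\{x_n\}$ is bounded. By (3.8), so are $\{w_n\}$, $\{y_n\}$, $\{z_n\}$, and therefore $\{Tz_n\}$, $\{f(z_n)\}$ and $\{Aw_n\}$.

**Claim 2.** For large $n$,
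$$s_{n+1}\le(1-\delta\alpha_n)s_n+2\alpha_n\langle v,x_{n+1}-p\rangle-cr_n+o(\alpha_n).$$

Indeed, (3.9) and the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ give
$$s_{n+1}\le(1-\delta\alpha_n)\|z_n-p\|^2+2\alpha_n\langle v,x_{n+1}-p\rangle.$$
Now use (3.8), together with $\|w_n-p\|^2\le s_n+o(\alpha_n)$ and $1-\delta\alpha_n\ge\frac12$.

**Claim 3.** For every $\varepsilon>0$, there is $N\ge1$ such that, for all $n\ge N$,
$$\sum_{i=n}^{n+N-1}r_i\le\frac1N\quad\Longrightarrow\quad\frac1N\sum_{i=n}^{n+N-1}\langle v,x_{i+1}-p\rangle\le\varepsilon.$$

Otherwise, for each $N$ there is a block $I_N$ of $N$ consecutive indices, all at least $N$, on which the implication fails. As $N\to\infty$, the quantities
$$\|x_i-w_i\|,\quad\|w_i-y_i\|,\quad\|y_i-z_i\|,\quad\|x_{i+1}-Tz_i\|$$
tend to zero uniformly for $i\in I_N$. Hence $\|z_{i+1}-Tz_i\|\to0$ uniformly for $i,i+1\in I_N$.

Along a subsequence, the averages of $z_i$ over $I_N$ converge weakly to a point $b$. By Corollary 3.1, $b\in F(T)$. The averages of $w_i$, $y_i$ and $x_{i+1}$ have the same weak limit. Therefore $b\in C$ and $\langle v,b-p\rangle\ge\varepsilon$.

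For $y\in C$, monotonicity and the definition of $y_i$ give
$$\langle Ay,y-w_i\rangle\ge\langle Aw_i,y-w_i\rangle\ge\tau_i^{-1}\langle w_i-y_i,y-y_i\rangle+\langle Aw_i,y_i-w_i\rangle.$$
The right side tends to zero uniformly on $I_N$. Averaging yields $\langle Ay,y-b\rangle\ge0$. By Lemma 2.4, $b\in\Gamma$, which contradicts (3.7).

**Claim 4.** $s_n\to0$.

Fix $\varepsilon>0$ and take $N$ from Claim 3. For $n\le i<n+N$, condition (2) gives $\alpha_i=\alpha_n+o(\alpha_n)$, and Claim 2 gives $s_i\ge s_{n+N}-O(\alpha_n)$. Summing Claim 2 over these indices, we obtain
$$(1+\delta N\alpha_n)s_{n+N}\le s_n+\Big[2\alpha_n\sum_{i=n}^{n+N-1}\langle v,x_{i+1}-p\rangle-c\sum_{i=n}^{n+N-1}r_i\Big]+o(\alpha_n).$$
If the sum of the $r_i$ is at most $1/N$, the bracket is at most $2\varepsilon N\alpha_n$ by Claim 3. If it exceeds $1/N$, the bracket is negative once $n$ is large. Thus, for all large $n$,
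$$(1+\delta N\alpha_n)\Big(s_{n+N}-\frac{3\varepsilon}\delta\Big)\le s_n-\frac{3\varepsilon}\delta.$$
By (1) and (2), $\sum\alpha_n$ diverges along every residue class modulo $N$. Hence $\limsup s_n\le3\varepsilon/\delta$. Since $\varepsilon$ is arbitrary, $x_n\to p$. $\square$

**Remark 3.2.** For $\lambda=\frac12$, the convergence in Theorem 3.3 is asserted in [1, Theorem 3.1]. The proof there seeks to establish $\|x_{n+1}-x_n\|\to0$ from the recursion following its inequality (3.23). That recursion contains a constant additive term $\lambda_0L_1$, which is in general positive, whereas the lemma applied to it requires summable errors. Theorem 3.3 confirms the assertion and extends it to every $\lambda>0$.

## 4. Examples

The first example shows that Bruck's inequality and the theory of asymptotically nonexpansive mappings do not cover Condition (C).

**Example 4.1.** Let $Z$ be any nonempty subset of $(\frac34,1)$. Define $T:[-1,1]\to[-1,1]$ by
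$$Tx=\begin{cases}-\frac34,&x\in Z,\\-x,&x\notin Z.\end{cases}$$
If $\min\{x,y\}\le\frac34$, then $|Tx-Ty|\le|x-y|$. If $x,y>\frac34$, then $|x-y|<\frac14<\frac12|x-Tx|$. Thus $T$ satisfies Condition (C), although it is not even measurable when $Z$ is not.

The mapping interchanges $1$ and $-1$, so it preserves their distance, but it is not affine between them. Hence the inequality of Lemma 3.2 fails without a restriction on the points. For $Z=\{\frac78\}$, taking $x=\frac78$ and letting $y\to\frac78$ shows that
$$\sup_{x,y}\big(|T^nx-T^ny|-|x-y|\big)\ge\tfrac18\quad\text{for every }n\ge1.$$
So $T$ is not asymptotically nonexpansive, even in the intermediate sense.

The second example shows that Condition (C) cannot be replaced by its usual consequences.

**Example 4.2.** On the Euclidean plane, define
$$Tx=\begin{cases}\frac{\|x\|}5(3,-4),&\text{if the second coordinate of }x\text{ is nonnegative},\\[1mm]\frac{\|x\|}5(3,4),&\text{otherwise.}\end{cases}$$
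Then $\|Tx\|=\|x\|$ and $\|x-Tx\|\ge\frac45\|x\|$. Thus $F(T)=\{0\}$, the mapping is quasi-nonexpansive, and $I-T$ is demiclosed at zero. It also satisfies (1.2), since
$$\|x-Ty\|\le2\|x\|+\|x-y\|\le\tfrac52\|x-Tx\|+\|x-y\|.$$
The orbit of $(3,4)$ alternates between $(3,4)$ and $(3,-4)$. Its Cesàro means converge to $(3,0)$, which is not a fixed point.

Now take $C=\mathbb R^2$, $A=0$, $\gamma_n=0$, $f\equiv(5,0)$ and $x_1=(5,0)$ in Algorithm 1. Then
$$x_{n+1}=\alpha_n(5,0)+(1-\alpha_n)Tx_n.$$
Taking the inner product with $Tx_n/\|Tx_n\|$ gives $\|x_{n+1}\|\ge3\alpha_n+(1-\alpha_n)\|x_n\|$. By induction, $\|x_n\|\ge3$ for all $n\ge1$, whatever the choice of $\{\alpha_n\}$. Thus both Theorem 3.2 and Theorem 3.3 fail for mappings satisfying only Condition (E).
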